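# Optimal projections of random manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection compresses a manifold without looking at it. We ask how much can be gained by looking, for the $K$ dimensional Gaussian random manifolds of volume $V$ in $\mathbb R^N$ studied by Lahiri, Gao and Ganguli. Put $H=\ln V+\frac K2\ln K$ and $N_c=V/(2\pi)^{K/2}$. We let $H\to\infty$, and let the distortion $\epsilon$ tend to zero no faster than a power of $1/H$. We assume that $N\gg H/\epsilon^2$, that $\ln N/H\to\theta<1$, and that $N$ lies below $N_c$ by a suitable factor polynomial in $H$. We prove that the best linear map, chosen with full knowledge of the manifold, needs $(\psi(\theta)+o(1))H/\epsilon^2$ dimensions to preserve all distances. The function $\psi$ is explicit, falls from $2$ to $1/2$, and has a phase transition at $\theta=2/3$. For lengths of curves the constant is $1-\theta$. Once $N$ exceeds $N_c$ by a polynomial factor and a boundary correction, $2K$ dimensions suffice to preserve the lengths of all curves.

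## 1 Introduction

Many high dimensional datasets lie near a smooth manifold, and many algorithms use only the distances between data points. It is therefore useful to know how few linear measurements preserve these distances to a relative accuracy $\epsilon$. For random measurements, a number logarithmic in the volume of the manifold suffices (Baraniuk and Wakin, 2009; Clarkson, 2008; Verma, 2011; Eftekhari and Wakin, 2015; Dirksen, 2016).

The constants in these results are large or unspecified. Lahiri, Gao and Ganguli (2016), henceforth LGG, addressed this with an ensemble of Gaussian random manifolds. For intrinsic dimension $K$, volume $V$, ambient dimension $N$ and failure probability $\delta$, they derived the approximate bound

$$M\lesssim \frac{16}{\epsilon^2}\left(\ln V+\ln\frac1\delta+K\ln\frac{9\sqrt3\,eN}{\epsilon\sqrt K}\right)$$

on the number of random projections needed. Their simulations were fitted by $(1.2\ln V+2.5K)/\epsilon^2$, which they offered as a target for theory.

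Such a bound can be improved by a better analysis or by a better projection. In experiments, projections fitted to the data often outperform random ones (Hegde et al., 2015; Błasiok and Tsourakakis, 2016). To find the limit of all such improvements, one has to optimize over every linear map.

Existing lower bounds do not determine this optimum. Iwen, Schmidt and Tavakoli (2021) treat arbitrary maps of manifolds, but their bound lacks the factor $\epsilon^{-2}$. The bound of Alon (2003) for nearly equidistant points loses a factor $\ln(1/\epsilon)$. For worst case point clouds the optimal dimension is known up to constant factors (Larsen and Nelson, 2016, 2017; Alon and Klartag, 2017; Jain, 2026). In our problem, the whole benefit of optimizing for distances lies within such a factor.

Here we compute the optimum for the LGG ensemble, with its leading constant. Let $H=\ln V+\frac K2\ln K$ and $\theta=\lim\ln N/H$. We work in the regime (3) below. It asks that $\epsilon$ be small but at least a power of $1/H$, that $\theta<1$, and that $N$ lie well above $M$ and somewhat below $N_c=V/(2\pi)^{K/2}$. The least dimension that preserves all distances is then $(\psi(\theta)+o(1))H/\epsilon^2$, where

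$$\psi(\theta)=\begin{cases}2-\theta,&\theta\le 2/3,\\[2pt] \left(\sqrt{1-\theta}+\sqrt{\theta/2}\right)^2,&2/3\le\theta\le1.\end{cases}\tag{1}$$

In the first phase this reads $(2\ln V+K\ln K-\ln N)/\epsilon^2$, so a larger ambient space makes the manifold easier to compress. We also solve the problem for lengths of curves, and construct a $2K$ dimensional map that preserves these lengths when $N$ is sufficiently far above $N_c$.

Our lower bound follows the plan of Larsen and Nelson (2016): show that each fixed matrix fails with overwhelming probability, then take a union bound over a net. Our construction moves a Gaussian vector to the nearest point of a set of small measure, an idea used by Rothvoss (2017). It realizes this move by a random features approximation (Rahimi and Recht, 2008). Optimized projections of independent Gaussian points have also been studied by Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022). Those works concern the empirical distribution of the projected points in a fixed number of dimensions.

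## 2 Setting and overall approach

We first describe the ensemble (Section 2.1) and the quantity to be optimized (Section 2.2). We then explain where (1) comes from (Section 2.3).

### 2.1 Gaussian random manifolds as images of white noise

We measure each intrinsic coordinate in units of its correlation length. The coordinates range over $T=\prod_{\alpha=1}^K[0,L_\alpha]$, where $L_\alpha\ge1$, and $V=\prod_\alpha L_\alpha$. The manifold is $\mathcal M=\phi(T)\subset\mathbb R^N$. The components of $\phi$ are independent centered Gaussian fields with covariance $k(x,y)/N$, where $k(x,y)=e^{-|x-y|^2/2}$.

The functions $\Phi_x(z)=(2/\pi)^{K/4}e^{-|z-x|^2}$ in $L^2(\mathbb R^K)$ satisfy $\langle\Phi_x,\Phi_y\rangle=k(x,y)$. We can therefore write

$$\phi(x)=G\Phi_x/\sqrt N,$$

where the $N$ rows of $G$ are independent white noises. On any finite dimensional subspace of $L^2$, $G$ is a standard Gaussian matrix. We write $G'$ for its first $M$ rows and $G''$ for the rest.

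Let $S$ consist of the unit vectors

$$u_{xy}=\frac{\Phi_x-\Phi_y}{\|\Phi_x-\Phi_y\|}\quad(x\ne y\in T),\qquad \partial_\omega\Phi_x\quad(x\in T,\ |\omega|=1).$$

Those of the second kind form the subset $S_0$, and are limits of those of the first kind. We call $x,y$ the endpoints of $u_{xy}$, and give $\partial_\omega\Phi_x$ the endpoints $x,x$. The chords and tangent vectors of $\mathcal M$ are multiples of the corresponding vectors $Gu$. Since $\phi$ is smooth, $Gu$ is continuous on $S$.

For $h=(h_1,\dots,h_M)$ with $h_j\in L^2$, we write $hv=(\langle h_j,v\rangle)_j$ and $\|h\|_F^2=\sum_j\|h_j\|^2$.

### 2.2 Geometric distortion under the best linear map

For a linear map $A:\mathbb R^N\to\mathbb R^M$, define

$$\mathcal D_A^{\rm chord}=\sup_{u\in S}\left|\frac{\|AGu\|}{\|Gu\|}-1\right|,\qquad \mathcal D_A^{\rm tan}=\sup_{u\in S_0}\left|\frac{\|AGu\|}{\|Gu\|}-1\right|.\tag{2}$$

The first is the largest relative error in a distance between points of $\mathcal M$. The second is the largest relative error in the length of a curve. LGG take $A=\sqrt{N/M}\,P$, where $P$ is random with orthonormal rows. We allow any $A$, and let it depend on $\phi$.

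Except in Lemmas 1 and 2 and Theorem 2, we consider a sequence of parameters with

$$H\to\infty,\quad \frac MH\to\infty,\quad M\le H^{O(1)},\quad \frac NM\to\infty,\quad N\le\frac{N_c}{M^3},\quad\frac{\ln N}H\to\theta\in[0,1).\tag{3}$$

The dimension $K$ may be fixed or may grow. For example, (3) holds for fixed $K$, $M\approx(\ln V)^2$ and $N\approx V^\theta$ with $0<\theta<1$.

Statements made under (3) are meant for all sufficiently large $H$. "With high probability" means with probability tending to one. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.3 Strategy for optimizing over projections

This subsection is only a guide, apart from the identity (4).

An $M\times N$ matrix has $MN=Ne^{o(H)}$ parameters. Optimizing over it resembles trying about $e^N$ independent projections. If a fixed projection typically has $n$ unrelated defects, it has none with probability about $e^{-n}$. So optimization should remove exactly those defects that occur fewer than $N=e^{\theta H}$ times.

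The manifold contains about $e^H$ nearly independent points. There are two ways in which a long chord can be stretched:

* Its endpoints can have projected norms $\|G'\Phi_x\|\approx\sqrt M+\sigma\sqrt H$. This has probability about $e^{-\sigma^2H}$ for each endpoint.
* The cosine of the angle between the projected endpoints can be $-2\tau\sqrt{H/M}$. This has probability about $e^{-2\tau^2H}$.

Together these give distortion $(\sigma+\tau)\sqrt{H/M}$. The defect survives optimization if there are more than $N$ such chords and also more than $N$ such endpoints. This leads to

$$\psi(\theta)=\max\{(\sigma+\tau)^2:\ \sigma^2\le1-\theta,\ \ 2\sigma^2+2\tau^2\le2-\theta\}.\tag{4}$$

Without the first constraint the maximum is at $\sigma=\tau$, and this point is feasible exactly when $\theta\le2/3$. For larger $\theta$ both constraints are tight, so $\sigma^2=1-\theta$ and $\tau^2=\theta/2$. Thus (4) agrees with (1) for all real $\theta\le1$. Taking $\tau=0$ shows that $\psi(\theta)\ge1-\theta$.

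## 3 The geometry of cells and chords

Divide $T$ into at most $2^KV$ congruent boxes with sides in $[1/2,1]$, which we call cells. The first lemma says that $S$ has small nets and that its elements are localized. Both lemmas of this section are proved in Appendix B.

**Lemma 1.** *Let $Q,Q'$ be cells, $0<\eta\le1$ and $R,r\ge2$.*

*(a) The cell $Q$ has an $\eta$-net of size at most $K^{K/2}(2/\eta)^K$.*

*(b) The vectors of $S$ with endpoints in $Q$ and $Q'$ have an $\eta$-net of size at most $K^K(C/\eta)^{3K}$. Hence $S$ has one of size at most $e^{2H}(C/\eta)^{3K}$.*

*(c) The vectors of $S$ with endpoints $x\in Q$ and $y$ satisfying $|x-y|\le R$ have an $\eta$-net of size at most $K^{K/2}(CR/\eta)^{3K}$.*

*(d) Outside the balls of radius $r$ about its endpoints, each $u\in S$ has $L^2$ norm at most $C2^{K/4}e^{-(r-1)^2/4}$. The same holds for $\Phi_x$ outside the ball about $x$.*

For $n$ independent white noises $G_n$, put $\Delta_n(v,w)=\frac1n\langle G_nv,G_nw\rangle-\langle v,w\rangle$.

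**Lemma 2.** *Let $1\le H\le t\le n$ and $v\in L^2$. Each of the bounds*

$$\sup_{u\in S}|\Delta_n(u,u)|\le C\sqrt{t/n},\qquad \sup_{u\in S}|\Delta_n(v,u)|\le C\|v\|\sqrt{t/n}$$

*holds with probability at least $1-e^{-t}$.*

In particular, under (3), with high probability

$$\|Gu\|=\sqrt N\left(1+o\big(\sqrt{H/M}\big)\right)\quad\text{uniformly on }S.\tag{5}$$

The denominators in (2) are therefore effectively constant.

## 4 Bounding the probability that one projection is good

Here we fix the projection and estimate the probability, over the manifold, that its distortion is unusually small. The two estimates meet at the level $\psi(\theta)$.

### 4.1 Distortion below the critical level

**Proposition 3.** *Assume (3), fix $0<\gamma<1/2$, and put $s=(1-2\gamma)\sqrt{\psi(\theta)H}$. For every $M\times N$ matrix $A$ of operator norm one, there is a number $\mu_A\ge1/2$ such that, with probability at least $1-2e^{-cM^2N}$,*

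$$\sup_{u\in S}\|AGu\|\ge\mu_A\left(1+\frac s{\sqrt M}\right),\qquad \inf_{u\in S}\|AGu\|\le\mu_A\left(1-\frac s{\sqrt M}\right).\tag{6}$$

*The same holds for $S_0$, with $s=(1-2\gamma)\sqrt{(1-\theta)H}$.*

Chords are far from independent, so their failure probabilities cannot be multiplied. In Appendix C we instead show that many chords are badly distorted and that they overlap little. Only a large change of $G$ could repair them all, and Gaussian concentration makes this very unlikely.

### 4.2 Distortion above the critical level

**Proposition 4.** *Assume (3) and fix $0<\gamma<1$. There exist*

* *a finite set $\mathcal N\subset L^2$ with $\ln|\mathcal N|\le CH^2$, and a map $u\mapsto\hat u$ from $S$ to $\mathcal N$ with $\|u-\hat u\|\le Ce^{-H}$,*
* *a finite dimensional space $E\supset\mathcal N$, and a closed set $F$ of linear maps $E\to\mathbb R^M$,*

*such that*

$$\mathbb P(G'|_E\in F)\ge\exp\left(-Ne^{-\gamma H/2}\right)\tag{7}$$

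*and, uniformly over $\Gamma\in F$,*

$$\left|\,\|\Gamma\hat u\|-\sqrt M\,\right|\le o(\sqrt H)+\begin{cases}\sqrt{\psi(\theta-\gamma)H},&u\in S,\\ \sqrt{(1-\theta+\gamma)H},&u\in S_0.\end{cases}\tag{8}$$

In Appendix D we forbid extreme points, extreme short chords and extreme pairs of points. Each forbidden event depends only on the white noise near one or two cells, so the Lovász local lemma applies.

## 5 Assembling the results

### 5.1 Chords and tangents below the critical ambient dimension

**Theorem 1.** *Under (3), the following limits hold in probability, with the infima taken over all linear maps $A:\mathbb R^N\to\mathbb R^M$:*

$$\frac MH\,\inf_A\left(\mathcal D_A^{\rm chord}\right)^2\to\psi(\theta),\qquad \frac MH\,\inf_A\left(\mathcal D_A^{\rm tan}\right)^2\to1-\theta.$$

*Both limits are attained by a single map $\sqrt{N/M}\,P$, where $P$ has orthonormal rows. The row space of $P$ can be taken to make principal angles $o(1)$ with any $M$ dimensional subspace fixed in advance.*

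The optimal distortion is nonincreasing in $M$. So if (3) holds for $M=\lceil3H/\epsilon^2\rceil$, the least dimension that achieves distortion $\epsilon$ is, with high probability, $(\psi(\theta)+o(1))H/\epsilon^2$ for chords and $(1-\theta+o(1))H/\epsilon^2$ for tangents.

*Proof of the lower bounds.* The matrices of operator norm one have a net of mesh $1/(M\sqrt N)$, in that norm, of size at most $(3M\sqrt N)^{MN}$. Since $\ln N\le H=o(M)$, this size is $e^{o(M^2N)}$. By Proposition 3, with high probability (6) holds throughout the net.

Suppose that (5) also holds. Rescale an arbitrary nonzero $A$ to have norm one. Replacing it by the nearest net point changes each $\|AGu\|$ by at most $2/M$. Hence the largest value of $\|AGu\|/\|Gu\|$ exceeds the smallest by a factor of at least $1+(2-o(1))s/\sqrt M$.

This factor is unchanged by rescaling, and it is at most $(1+\epsilon)/(1-\epsilon)$ for a map of distortion $\epsilon<1$. Thus $\epsilon\ge(1-o(1))s/\sqrt M$. The argument applies to both $S$ and $S_0$, and $\gamma$ is arbitrary.

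*Proof of the upper bounds.* By rotation invariance, we may assume that the prescribed subspace is spanned by the first $M$ coordinates. Fix $\gamma$, and take $E$ and $F$ from Proposition 4.

First we find a correction. Choose, measurably, a point $\Gamma=G'|_E+h$ of $F$ nearest to $G'|_E$, and regard the rows $h_j$ as elements of $E$. By (7) and the transport inequality (A1), $\mathbb E\|h\|_F^2\le2Ne^{-\gamma H/2}$. So with high probability

$$\|h\|_F^2\le Ne^{-\gamma H/4}.\tag{9}$$

Next we pass from $\hat u$ to $u$. Since $N\le e^H$, (9) gives $\|h(u-\hat u)\|\le Ce^{-H/2}$. The set $\{u-\hat u:u\in S\}$ lies within $Ce^{-H}$ of the origin. By Lemma 1(b) it has $\xi$-nets of log-size at most $CH^2+CH\ln(1/\xi)$. Dudley's bound (A4), applied to each row of $G'$, gives $\mathbb E\sup_u\|G'(u-\hat u)\|\le CMHe^{-H}$. Hence, with high probability,

$$\sup_{u\in S}\|G'u+hu-\Gamma\hat u\|=o(1).\tag{10}$$

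Finally we realize the correction with the unused coordinates. Let $B$ be the $M\times(N-M)$ matrix whose $j$th row is $G''h_j/(N-M)$. Then

$$(BG''u)_j=\langle h_j,u\rangle+\Delta_{N-M}(h_j,u).$$

As $G''$ is independent of $h$, we may apply Lemma 2 with $t=H$ to each $h_j$. With high probability,

$$\sup_{u\in S}\|BG''u-hu\|\le C\|h\|_F\sqrt{H/N}=o(1).\tag{11}$$

Also $\mathbb E[\|B\|_F^2\mid h]=\|h\|_F^2/(N-M)$, so $\|B\|^2\le e^{-\gamma H/8}$ with high probability.

Now put $P=(I+BB^{\mathsf T})^{-1/2}\,[\,I\ \ B\,]$. Its rows are orthonormal, and its principal angles with the first $M$ coordinates are at most $\|B\|$. By (10) and (11), $\|PGu\|=\|\Gamma\hat u\|+o(1)$ uniformly on $S$. Together with (5) and (8), this gives both upper bounds with $\theta-\gamma$ in place of $\theta$. Letting $\gamma\to0$ sufficiently slowly completes the proof. ∎

For comparison, an orthogonal projection chosen independently of the manifold has the limits $2$ and $1$ throughout (3). To see this, run Appendices C and D with $\theta$ replaced by $0$. The failure probability in Appendix C is then at most $2e^{-cM^2}$, which suffices for a single matrix. The bad events in Appendix D have total probability $o(1)$, so one can take $h=0$.

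### 5.2 Tangents above the critical ambient dimension

The restriction $N\le N_c/M^3$ marks a real change of behavior, as the following construction shows.

**Theorem 2.** *Let $H\ge1$, $0<\epsilon\le1/2$ and $r=\sqrt{2\ln(12K/\epsilon)}$. Suppose that*

$$N\ge\frac{CKH}{\epsilon^2}\,N_c\prod_{\alpha=1}^K\left(1+\frac{2r}{L_\alpha}\right)$$

*for a sufficiently large absolute constant $C$. Then, with probability at least $1-e^{-H}$, some linear map $A:\mathbb R^N\to\mathbb R^{2K}$ has $\mathcal D_A^{\rm tan}\le\epsilon$.*

*Proof.* We wrap the manifold around a flat torus in $\mathbb C^K=\mathbb R^{2K}$. Let $U=\prod_\alpha[-r,L_\alpha+r]$, and let $h$ consist of the real and imaginary parts of the $K$ functions

$$e^{1/4}(2\pi)^{-K/4}e^{iz_\alpha}\mathbf 1_U(z).$$

Then $\|h\|_F^2=e^{1/2}KN_c\prod_\alpha(1+2r/L_\alpha)$. This is at least one, because $1+2r>\sqrt{2\pi}$.

The function $(2\pi)^{-K/4}\Phi_x$ is the density of $x+\zeta$, where $\zeta\sim\mathsf N(0,I/2)$. Without the indicator, $h$ would therefore send $\Phi_x$ to $(e^{ix_\alpha})_\alpha$. It would send $u=\partial_\omega\Phi_x$ to the unit vector $(i\omega_\alpha e^{ix_\alpha})_\alpha$. The indicator changes each complex coordinate by at most

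$$e^{1/4}\,\mathbb E\left[|2\omega\cdot\zeta|\,\mathbf 1_{\|\zeta\|_\infty>r}\right]\le2e^{1/4}\sqrt K\,e^{-r^2/2},$$

by Cauchy–Schwarz. Hence $|\,\|hu\|-1|\le3Ke^{-r^2/2}=\epsilon/4$ on $S_0$.

Let $A$ have rows $Gh_j/\sqrt N$. Apply Lemma 2 a total of $2K+1$ times, with $t=H+\ln(2K+1)\le CH$. With probability at least $1-e^{-H}$, every $u\in S_0$ satisfies

$$\left\|\frac{AGu}{\sqrt N}-hu\right\|\le C\|h\|_F\sqrt{\frac HN}\le\frac\epsilon4,\qquad\left|\frac{\|Gu\|}{\sqrt N}-1\right|\le\frac\epsilon4 .$$

So $\|AGu\|/\|Gu\|$ lies between $\frac{1-\epsilon/2}{1+\epsilon/4}\ge1-\epsilon$ and $\frac{1+\epsilon/2}{1-\epsilon/4}\le1+\epsilon$. ∎

## 6 Discussion

### 6.1 How much a better projection can gain

For distances, optimization in the regime (3) saves the factor $2/\psi(\theta)$ over a random projection. This factor is $1$ when $\ln N=o(H)$ and $3/2$ at the phase transition. It approaches $4$ as $\theta\to1$.

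Since $\psi(3/4)>1.2$, the fit $(1.2\ln V+2.5K)/\epsilon^2$ is asymptotically out of reach for every linear map when $\theta\le3/4$. This does not contradict simulations at moderate sizes, but it prevents their extrapolation to this regime.

### 6.2 The different roles of short and long chords

Short chords dominate the bound of LGG, yet they are the ones that optimization can make cheap. For example, let $K\to\infty$, $L_\alpha=K^2$ and $\epsilon=1/K$, so that $\ln N_c/H\to4/5$. A polynomial factor below $N_c$, every linear map needs $(\frac12-o(1))K\ln K/\epsilon^2$ dimensions to preserve lengths of curves. A polynomial factor above $N_c$, $2K$ dimensions suffice. The threshold $N_c$ itself is $e^{\Theta(K\ln K)}$.

Long chords allow no such collapse. The manifold contains $e^{H-o(H)}$ nearly equidistant points (Appendix C.1), and the bound of Alon (2003) applies to them however large $N$ becomes.

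### 6.3 What remains undetermined

We have not found the optimal dimension for chords when $N>N_c$. Theorem 1 is asymptotic, and it does not cover fixed $\epsilon$ or $\epsilon$ smaller than every power of $1/H$. Its construction uses a nearest point in a nonconvex set, and we make no claim that this point can be computed efficiently.

# Appendices

## A Standard results used

**(A1) Transport.** If $g$ is a standard Gaussian vector in $\mathbb R^d$ and $F$ is closed and nonempty, then

$$\mathbb E\,\mathrm{dist}(g,F)^2\le2\ln\frac1{\mathbb P(g\in F)}.$$

This is the inequality $W_2^2\le2\,\mathrm{KL}$ of Talagrand (1996), applied to the Gaussian measure conditioned on $F$.

**(A2) Local lemma.** Suppose that each of finitely many events is independent of the family of its non-neighbors. Suppose also that the probabilities of each event and its neighbors sum to at most $1/4$. Then no event occurs with probability at least $\exp(-4\sum_ip_i)$, where the $p_i$ are the probabilities of the events. This is Lemma 5.1.1 of Alon and Spencer (2016) with $x_i=2p_i$.

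**(A3) Bernstein.** For $t>0$,

$$\mathbb P\left(|\Delta_n(v,w)|>C\|v\|\|w\|\big(\sqrt{t/n}+t/n\big)\right)\le2e^{-t}.$$

**(A4) Dudley.** Consider a subset of $L^2$ that lies within distance $\rho$ of the origin and has covering numbers $n(\xi)$. The expected supremum of the absolute value of a white noise on this set is at most $C\int_0^\rho\sqrt{\ln(2n(\xi))}\,d\xi$. For (A3) and (A4) see Vershynin (2018).

Under (3) we have $K\le CH/\ln H$, because either $K\le\sqrt H$ or $H\ge\frac K4\ln H$. Consequently

$$(\ln H)^{O(K)}=e^{o(H)},\qquad(CH/K)^{K/2}=e^{o(H)}.\tag{12}$$

We also use the bound $(2\pi e\rho^2/K)^{K/2}$ on the volume of a ball of radius $\rho$ in $\mathbb R^K$.

## B Geometry of cells and chords

*Proof of Lemma 1.* For (a), cut each side of $Q$ into $\lceil\sqrt K/\eta\rceil$ pieces.

For (b) and (c), write the endpoints as $x=m+t\omega$ and $y=m-t\omega$, with $|\omega|=1$ and $t\ge0$. Direct calculation gives

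$$u(z)=\Phi_m(z)\,f_t\big(\omega\cdot(z-m)\big),\qquad f_t(s)=\frac{\sqrt2\,\sinh(2ts)}{\sqrt{e^{2t^2}-1}},$$

where $f_0(s)=2s$ gives the tangent vectors. For $0\le t\le1$, the functions $f_t$, $\partial_sf_t$ and $\partial_tf_t$ are bounded in absolute value by $Ce^{3|s|}$.

Now $\Phi_m^2$ is the density of $\mathsf N(m,I/4)$. A derivative of $u$ in $t$, or in a unit direction of $m$ or $\omega$, is $\Phi_m$ times a function of at most two coordinates of $z-m$. This function grows at most exponentially, so the derivative has $L^2$ norm at most $C$. Thus $u$ is a $C$-Lipschitz function of $(x,\omega,t)$ for $t\le1$.

For $t\ge1$, $u$ is a $C$-Lipschitz function of $(x,y)$, since $\Phi$ is 1-Lipschitz and $\|\Phi_x-\Phi_y\|\ge1$. Parts (b) and (c) follow by taking product nets. We use (a) for a point in a cell, $(C/\eta)^{K+1}$ points for $(\omega,t)$, and, in (c), $(CR/\eta)^K$ points for $y-x$. Halving $\eta$ lets us choose each net inside the set that it covers.

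For (d), Markov's inequality applied to $e^{|z-m|^2}$ gives

$$\int_{|z-m|>r}\Phi_m^2\le2^{K/2}e^{-r^2}.$$

This handles $\Phi_x$ and the case $t\ge1$. For $t\le1$, use this bound with radius $r-1$, together with Cauchy–Schwarz and $\int f_t^4\,\Phi_m^2\le C$. ∎

*Proof of Lemma 2.* Since $H\ge1$, we have $K\le3H$. So $S$ has $2^{-j}$-nets of log-size at most $C(j+1)t$, for $j\ge0$. Approximate $u$ by $u_j$ in the $j$th net. The successive increments of the two processes are

$$\Delta_n(u_j-u_{j-1},\,u_j+u_{j-1})\qquad\text{and}\qquad\Delta_n(v,\,u_j-u_{j-1}).$$

Apply (A3), with a large multiple of $(j+1)t$ in place of $t$, to every possible increment at level $j$ and to every starting value at level $0$. With probability at least $1-e^{-t}$, all terms at every level $j$ are at most $C2^{-j}(j+1)\sqrt{t/n}$, multiplied by $\|v\|$ in the second case. Sum over $j$ and use continuity. ∎

## C Proof of Proposition 3

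### C.1 A separated set with small total overlap

Put $R=3\sqrt{\ln M}$ and $\kappa(x,y)=(1+(x_1-y_1)^2)\,k(x,y)$. This function bounds both $\langle\Phi_x,\Phi_y\rangle$ and $|\langle\partial_1\Phi_x,\partial_1\Phi_y\rangle|$. Its integral over $y\in\mathbb R^K$ is $2(2\pi)^{K/2}$, and $\kappa\le M^{-2}$ when $|x-y|>R$.

Draw $n_0=\lfloor V/(8\,\mathrm{vol}\,B_R)\rfloor$ independent uniform points of $T$, where $B_R$ is a ball of radius $R$. The expected number with another point within distance $R$ is at most $n_0/8$. The expected sum of $\kappa$ over ordered pairs of distinct points is at most $2n_0^2/N_c$. Apply Markov's inequality to both quantities, delete the crowded points, and use (12). We obtain a fixed $R$-separated set $X$ with

$$n=|X|\ge e^{H-o(H)},\qquad\sum_{x\ne y\in X}\kappa(x,y)\le\frac{Cn^2}{N_c}.\tag{13}$$

Let $g_x=G'\Phi_x$. Any collection of at most four of these vectors, with distinct $x\in X$, has covariance $\Sigma\otimes I_M$ with $\|\Sigma-I\|\le3M^{-2}$. Where all their norms are at most $2\sqrt M$, their joint density is therefore $e^{O(1/M)}$ times that of independent standard Gaussian vectors. All the events below lie in this region. So we can compute their probabilities under independence, at the cost of a factor $1+o(1)$.

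### C.2 Counting distorted chords

By the singular value decomposition and rotation invariance, we may assume that $AG=DG'$, with $D$ diagonal and $\|D\|=1$. Let $\mu=\mu_A$ be a median of $\sqrt M\|D\nu\|$, where $\nu$ is uniform on the unit sphere of $\mathbb R^M$. Then $\mu\ge1/2$, since the median of $\sqrt M|\nu_1|$ tends to $0.674\ldots$

Let $(\sigma,\tau)$ be $(1-\gamma)\sqrt H$ times the nonnegative maximizer in (4). Fix a sign. Call a pair $\{x,y\}\subset X$ *extreme* if

$$\|g_x\|,\ \|g_y\|\in\sqrt M\pm[\sigma,\sigma+1],\qquad\sqrt M\cos\angle(g_x,g_y)\in\mp[2\tau,2\tau+1].$$

By the law of cosines and $H=o(M)$, an extreme pair satisfies

$$\|G'u_{xy}\|=\sqrt M\pm(\sigma+\tau)+o(\sqrt H).\tag{14}$$

For independent standard Gaussian vectors, the norm has density proportional to $\rho^{M-1}e^{-\rho^2/2}$. The scaled cosine has density proportional to $(1-w^2/M)^{(M-3)/2}$. These densities are of order one at $\rho=\sqrt M$ and $w=0$ respectively. Expanding their logarithms shows that the two windows have probabilities

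$$p=e^{-\sigma^2+o(H)},\qquad q=e^{-2\tau^2+o(H)}.$$

Under independence, one pair is extreme with probability $p^2q$. Two pairs sharing one point are both extreme with probability $p^3q^2$, and two disjoint pairs with probability $p^4q^2$.

Call an extreme pair a *witness* if the direction $\nu$ of $g_x-g_y$ satisfies $\pm(\sqrt M\|D\nu\|-\mu)\ge0$. Being extreme is invariant under rotations of $\mathbb R^M$, so $\nu$ is uniform conditionally on that event. An extreme pair is thus a witness with conditional probability at least $1/2$.

Let $W$ be the number of witnesses. Let $Y=\sum|\langle u,u'\rangle|$, where $u$ and $u'$ both range over the vectors $u_{xy}$ of the witnesses. For disjoint pairs, $|\langle u,u'\rangle|$ is at most the sum of the four values of $\kappa$ between their endpoints. Hence (13) gives

$$\mathbb EW\ge cn^2p^2q,\qquad \mathbb EY\le C\left(n^2p^2q+n^3p^3q^2+\frac{n^4p^4q^2}{N_c}\right).$$

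By the constraints in (4), both $np$ and $n^2p^2q$ are at least $Ne^{\gamma(1-\theta)H-o(H)}$. Since $M^3=e^{o(H)}$ and $N_c\ge M^3N$,

$$\frac{(\mathbb EW)^2}{\mathbb EY}\ge c\min\{n^2p^2q,\ np,\ N_c\}\ge cM^3N.\tag{15}$$

### C.3 The cost of repairing every witness

Let $E$ be the span of the $\Phi_x$ with $x\in X$. Let $F$ be the closed set of linear maps $\Gamma:E\to\mathbb R^M$ such that

$$\pm\left(\|D\Gamma u_{xy}\|-\mu\right)\le\mu s/\sqrt M\qquad\text{for all }x\ne y\in X.$$

If the half of (6) that corresponds to our sign fails, then $G'|_E\in F$.

Suppose that $G'|_E+h\in F$. Since $\sigma+\tau-s=\gamma\sqrt{\psi(\theta)H}$, (14) shows that every witness has $\|hu\|\ge\|Dhu\|\ge M^{-1/2}$. Write $\nu_u=hu/\|hu\|$ and sum over the witnesses:

$$\frac W{\sqrt M}\le\sum_u\langle hu,\nu_u\rangle\le\|h\|_F\,\Big\|\sum_u\nu_u\otimes u\Big\|_F\le\|h\|_F\sqrt Y.$$

Thus $W\le\sqrt{MY}\,\mathrm{dist}(G'|_E,F)$. Taking expectations, and using Cauchy–Schwarz and (A1), we find

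$$\mathbb P(G'|_E\in F)\le\exp\left(-\frac{(\mathbb EW)^2}{2M\,\mathbb EY}\right)\le e^{-cM^2N}.$$

The first inequality has the same form as that of Janson (1990). Applying it to both signs proves (6).

For tangents, use $u_x=\partial_1\Phi_x$ with $x\in X$. The density comparison of C.1 applies to the vectors $G'u_x$ as well. Put $\sigma=(1-\gamma)\sqrt{(1-\theta)H}$, and call $x$ extreme if $\|G'u_x\|\in\sqrt M\pm[\sigma,\sigma+1]$. Define witnesses by the direction of $G'u_x$. Then

$$\mathbb EW\ge cnp,\qquad\mathbb EY\le C(np+n^2p^2/N_c).$$

Again $(\mathbb EW)^2/\mathbb EY\ge cM^3N$, and the rest of the argument is unchanged. ∎

## D Proof of Proposition 4

### D.1 Local approximations to all chords

Keep $R=3\sqrt{\ln M}$. Put $\eta=1/\ln H$ and $\eta_j=2^{-j}\eta$, and choose $J$ with $e^{-H}\le\eta_J<2e^{-H}$.

For $v\in S$ or $v=\Phi_x$, let $\tilde v$ be $v$ set to zero outside the balls of radius $r=C\sqrt H$ about its endpoints, or about $x$. By Lemma 1(d), $\|v-\tilde v\|\le e^{-H}$ for large enough $C$.

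For each cell $Q$, let $\mathcal P(Q)$ be the $\eta$-net of Lemma 1(a). Let $\mathcal S(Q)$ consist of the truncations of the $\eta$-net of Lemma 1(c). For net points $x,y$ with $|x-y|>R-2$, put

$$d_{xy}=\frac{\tilde\Phi_x-\tilde\Phi_y}{\sqrt2},\qquad w_{xy}=\frac{\tilde\Phi_x+\tilde\Phi_y}{\sqrt2}.$$

These two vectors are orthogonal, because $\|\tilde\Phi_x\|=\|\tilde\Phi_y\|$. Their norms are $1+O(M^{-2})$.

For each ordered pair of cells, define finite sets as follows.

* $\mathcal N_0(Q,Q')$ consists of $\mathcal S(Q)$ and the vectors $d_{xy}$ with $x\in\mathcal P(Q)$ and $y\in\mathcal P(Q')$.
* For $1\le j\le J$, $\mathcal N_j(Q,Q')$ consists of the truncations of the $\eta_j$-net of Lemma 1(b).

Every $u\in S$ with endpoints in $Q,Q'$ has approximants $u_j\in\mathcal N_j(Q,Q')$ with $\|u-u_j\|\le C\eta_j$. We take $u_0\in\mathcal S(Q)$ if the endpoints are within distance $R$, and $u_0$ of the form $d_{xy}$ otherwise.

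Set $\hat u=u_J$, and let $\mathcal N$ be the union of the sets $\mathcal N_J(Q,Q')$. Then $\ln|\mathcal N|\le CH^2$. Let $E$ be the span of all the truncated net vectors, including the $\tilde\Phi_x$.

### D.2 The bad events

For a linear map $\Gamma:E\to\mathbb R^M$, define the quadratic form

$$Z(v)=\frac{\|\Gamma v\|^2-M\|v\|^2}{2\sqrt M}.$$

Put $a=(2-\theta+\gamma)H$ and $b=(1-\theta+\gamma)H$. The bad events are:

1. $Z(\tilde\Phi_x)^2>b$, for $x\in\mathcal P(Q)$.
2. $Z(v)^2>b$, for $v\in\mathcal S(Q)$.
3. $Z(d_{xy})^2+Z(w_{xy})^2>a$, for $x\in\mathcal P(Q)$ and $y\in\mathcal P(Q')$ with $|x-y|>R-2$.
4. $|Z(v)-Z(v')|>C_1j\sqrt H\,\|v-v'\|$, for $1\le j\le J$, $v\in\mathcal N_j(Q,Q')$ and $v'\in\mathcal N_{j-1}(Q,Q')$.

Here $C_1$ is a large absolute constant. We attach each event to the one or two cells that appear in its definition. Let $F$ be the closed set of maps for which no bad event occurs.

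### D.3 Avoiding the bad events controls the distortion

Let $\Gamma\in F$. Summing the increments controlled by events of type 4 gives

$$|Z(\hat u)-Z(u_0)|\le C\eta\sqrt H=o(\sqrt H).$$

If $u_0\in\mathcal S(Q)$, then $Z(u_0)^2\le b\le\psi(\theta-\gamma)H$. This case includes every tangent vector.

Otherwise $u_0=d_{xy}$. Put

$$\sigma=\tfrac12\big(Z(d_{xy})+Z(w_{xy})\big),\qquad\tau=\tfrac12\big(Z(d_{xy})-Z(w_{xy})\big).$$

By the parallelogram law, $\sigma=\frac12(Z(\tilde\Phi_x)+Z(\tilde\Phi_y))$, so $\sigma^2\le b$. The absence of events of type 3 gives $2\sigma^2+2\tau^2\le a$. By (4),

$$Z(u_0)^2=(\sigma+\tau)^2\le\psi(\theta-\gamma)H.$$

Finally, $\|\hat u\|=1+O(e^{-H})$ and $H=o(M)$, so $\|\Gamma\hat u\|=\sqrt M+Z(\hat u)+o(\sqrt H)$. This proves (8).

### D.4 The probability of avoiding the bad events

Now take $\Gamma=G'|_E$. For $0<\lambda<1$, the Chernoff bound for a chi-squared variable is

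$$\mathbb P\left(|\chi_M^2/M-1|>\lambda\right)\le2e^{-M(\lambda^2/4-\lambda^3/6)}.$$

It gives $\mathbb P(Z(v)^2>t)\le e^{-t+o(H)}$, uniformly for $0\le t\le3H$ and $\|v\|\le1+o(1)$. So events of types 1 and 2 have probability at most $e^{-b+o(H)}$.

The two terms in an event of type 3 are independent. Splitting the range of one of them into $O(H)$ unit intervals bounds the probability of the event by $e^{-a+o(H)}$.

There are at most $e^{CjH}$ events of type 4 at level $j$. Since $Z(v)-Z(v')=\frac{\sqrt M}2\Delta_M(v-v',v+v')$, we can apply (A3) with $t$ a large multiple of $jH$. For large enough $C_1$, all events of type 4 together have total probability at most $e^{-3H}$.

By Lemma 1 and (12), each cell is attached to at most $K^{K/2}e^{o(H)}$ events of types 1 and 2, and to at most $VK^Ke^{o(H)}$ events of type 3. As $K^{K/2}=e^H/V$, the events attached to one cell have total probability at most

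$$\frac{e^{o(H)}}V\left(e^{H-b}+e^{2H-a}\right)+e^{-3H}\le\frac NV\,e^{-\gamma H+o(H)}.\tag{16}$$

Each event depends only on the white noise within distance $r+R$ of its cells. Declare two events to be neighbors if they have cells within distance $2(r+R)$ of each other. White noise on disjoint sets is independent, so each event is independent of the family of its non-neighbors.

Cells have volume at least $2^{-K}$ and diameter at most $\sqrt K$. Hence at most $(CH/K)^{K/2}=e^{o(H)}$ of them lie within distance $2(r+R)$ of a given cell. Since $N\le V$, (16) shows that the probabilities of any event and its neighbors sum to $o(1)$.

The local lemma (A2) therefore applies. There are at most $2^KV$ cells, so the probabilities of all the bad events sum to at most $Ne^{-\gamma H+o(H)}$. This gives (7). ∎

## References

N. Alon (2003). Problems and results in extremal combinatorics I. *Discrete Math.* 273, 31–53.

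N. Alon and B. Klartag (2017). Optimal compression of approximate inner products and dimension reduction. *Proc. FOCS*, 639–650.

N. Alon and J. Spencer (2016). *The Probabilistic Method*, 4th ed. Wiley.

R. Baraniuk and M. Wakin (2009). Random projections of smooth manifolds. *Found. Comput. Math.* 9, 51–77.

P. Bickel, G. Kur and B. Nadler (2018). Projection pursuit in high dimensions. *PNAS* 115.

J. Błasiok and C. Tsourakakis (2016). ADAGIO: fast data-aware near-isometric linear embeddings. arXiv:1609.05388.

K. Clarkson (2008). Tighter bounds for random projections of manifolds. *Proc. SoCG*, 39–48.

S. Dirksen (2016). Dimensionality reduction with subgaussian matrices: a unified theory. *Found. Comput. Math.* 16. arXiv:1402.3973.

A. Eftekhari and M. Wakin (2015). New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.* 39.

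C. Hegde, A. Sankaranarayanan, W. Yin and R. Baraniuk (2015). NuMax: a convex approach for learning near-isometric linear embeddings. *IEEE Trans. Signal Process.* 63.

M. Iwen, B. Schmidt and A. Tavakoli (2021). Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$. arXiv:2105.13512.

V. Jain (2026). The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

S. Janson (1990). Poisson approximation for large deviations. *Random Structures Algorithms* 1.

S. Lahiri, P. Gao and S. Ganguli (2016). Random projections of random manifolds. arXiv:1607.04331.

K. G. Larsen and J. Nelson (2016). The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. *Proc. ICALP*. arXiv:1411.2404.

K. G. Larsen and J. Nelson (2017). Optimality of the Johnson–Lindenstrauss lemma. *Proc. FOCS*. arXiv:1609.02094.

A. Montanari and K. Zhou (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

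A. Rahimi and B. Recht (2008). Uniform approximation of functions with random bases. *Proc. Allerton*.

T. Rothvoss (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46, 224–234.

M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.

N. Verma (2011). A note on random projections for preserving paths on a manifold. Tech. Rep. CS2011-0971, UC San Diego.

R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
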